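\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\allowdisplaybreaks

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\triangleq}
\newcommand{\kr}{\mathsf{k}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lT}{\lambda_{\mathrm T}}
\newcommand{\ls}{\lambda_*}
\newcommand{\lb}{\bar\lambda}
\newcommand{\gb}{\bar\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill\IEEEQED}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\begin{document}
\title{Maximal Correlation Kernel and\\ Support Vector Machines at Every Regularization Level}
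\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zheng showed that, for balanced binary labels and a regularization parameter $\lambda$ above a threshold $\lT$, the support vector machine (SVM) on the maximal correlation kernel has minimum prediction error. We remove the assumption on $\lambda$ and prove a closed-form bound on the excess error that is sharp for every ratio $\lambda/\lT$. The bound vanishes on a strictly larger range than $\lambda\ge\lT$, and it never exceeds $(3-2\sqrt2)\lT$. As $\lambda\to0$, the worst-case excess error tends to exactly $1/12$ for balanced labels, and to $2/(3+\sqrt2)^2$ for arbitrary labels. For general kernels, we extend the connection between SVM and the kernelized discriminative model to $\lambda<\lT$. We also show that kernels with the same optimal H-score behave differently below the threshold.
\end{abstract}

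\section{Introduction}
A kernel method is specified by a kernel and an amount of regularization, and its performance depends on both. Information theory offers a natural candidate for the kernel, since the Hirschfeld--Gebelein--R\'enyi maximal correlation functions are the features most informative about the label \cite{huang}. Xu and Zheng \cite{xz} built the \emph{maximal correlation kernel} from these functions and analyzed it in the support vector machine (SVM) \cite{cortes}. For balanced binary labels and a regularization parameter $\lambda$ above a threshold $\lT$, they showed that SVM on any kernel follows a kernelized discriminative model (KDM). On the maximal correlation kernel, this is the maximum a posteriori (MAP) rule. In that regime the hinge loss is linear on the data, and SVM reduces to a comparison of class centroids, a reduction that also appears in \cite{hastie,unhinged,cm}. The prediction error below the threshold is not addressed in \cite{xz}.

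Several general results apply to smaller $\lambda$. Calibration inequalities \cite{zhang,bjm,ammz} bound the excess error by the excess hinge loss. For the maximal correlation kernel, comparison with the solution at the threshold then gives the bound $\lT/4$, which does not vanish as $\lambda$ approaches $\lT$. Screening arguments \cite{wang,shibagaki} control how the SVM weights move with $\lambda$, but are formulated for models without an unpenalized bias. Worst-case guarantees in terms of the margin error are given in \cite{bendavid}, and hinge loss minimization is known to miss a linear MAP rule on some distributions \cite{abhu}. To our knowledge, the exact loss in accuracy on the maximal correlation kernel has not been determined.

In this paper, we analyze kernel SVM for all $\lambda>0$. We first bound the deviation of SVM from KDM for an arbitrary kernel, and for $\lambda\ge\frac23\lT$ we find the exact band outside which their decisions agree (Theorem~\ref{thm:kdm}). Our main result is a sharp bound on the excess error of the maximal correlation kernel (Theorem~\ref{thm:main}). It contains the optimality result of \cite{xz}, and gives a condition under which SVM has minimum error for every $\lambda$. We then find the exact worst-case excess error under vanishing regularization, with and without balanced labels (Theorem~\ref{thm:weak}). Lastly, we compare the maximal correlation kernel with the other projection kernels of maximum H-score (Theorem~\ref{thm:h}). Our proofs use two classical ideas: the description of SVM by reweighted class centroids \cite{bennett,cm}, and the solution of moment problems by pointwise majorants \cite{karlin}.

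\section{Preliminaries and Notations}
Let $X$ take values in a finite alphabet $\cX$ with $P_X>0$, and let $Y\in\{-1,1\}$. The joint distribution $P_{X,Y}$ can be, for example, the empirical distribution of a dataset. As in \cite{xz}, both training and prediction error refer to $P_{X,Y}$. We call the labels \emph{balanced} if $\E{Y}=0$. We define $\eta(x)\defeq\E{Y|X=x}$ and assume that $\eta$ is not constant, so that $X$ and $Y$ are dependent. The MAP rule is $\sgn(\eta)$. We write $z^+\defeq\max\{z,0\}$ and omit the argument $X$ inside expectations.

\subsection{Kernels and Feature Subspaces}
For a kernel $\kr$, let $f\colon\cX\to\mathbb R^d$ be a feature mapping of $\kr$ with its mean subtracted, and define
\[
\mu\defeq\E{Yf},\qquad M\defeq\max_x\|f(x)\|,\qquad \lT\defeq M\|\mu\|,\qquad \kappa(x)\defeq\ip{\mu}{f(x)}.
\]
For balanced labels, the KDM of \cite{xz} is $P^{(\kr)}_{Y|X}(y|x)=\frac12(1+y\kappa(x))$, and its decision is $\sgn(\kappa)$.

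Let $\cG$ be a subspace of zero-mean functions in $L^2(P_X)$, with orthogonal projection $\Pi(\cdot\,;\cG)$. The \emph{projection kernel} $\kr_\cG$ is obtained by taking the entries of $f$ to be an orthonormal basis of $\cG$, which gives $\kappa=\Pi(\eta;\cG)$. For balanced labels, its H-score is $\mathscr H(\cG)=\frac12\E{\kappa^2}$.

The maximal correlation function is $f^*=(\eta-\E{Y})/\sqrt{\Var(\eta)}$, and the maximal correlation kernel is $\kr^*(x,x')\defeq f^*(x)f^*(x')$. We also define
\[
\ls\defeq\max_x|\eta(x)|,\qquad \gamma\defeq\min\{|\eta(x)|\colon\eta(x)\ne0\}.
\]
For balanced labels we have $\eta=\varrho f^*$, where $\varrho$ is the maximal correlation. The kernel $\kr^*$ then has $\kappa=\eta$ and $\lT=\ls\le1$.

\subsection{Support Vector Machine}
Given $\lambda>0$, SVM chooses the score $u=\ip wf+b$ that minimizes
\[
\E{(1-Yu)^+}+\frac\lambda2\|w\|^2,
\]
and predicts $\sgn(u)$. We denote the minimum by $L^*$. The optimal $w$ is unique, while the optimal biases form a compact interval. We take the optimal $b$ closest to zero, which agrees with the choice in \cite{xz} when $\lambda\ge\lT$. The \emph{excess error} over the MAP rule is
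\[
R(\kr;\lambda)\defeq\E{|\eta|\cdot\mathbf 1_{\{\sgn(u)\ne\sgn(\eta)\}}}.
\]
Our upper bounds hold however ties $u(x)=0$ are broken. In the examples giving our lower bounds, the minimizer is unique and there are no ties.

The result that we extend is the following.
\begin{fact}[{\cite[Theorems 1 and 2]{xz}}]\label{fact:xz}
For balanced labels and $\hat L\defeq1-\|\mu\|^2/(2\lambda)$, we have $\hat L\le L^*\le\hat L+(\lT/\lambda-1)^+$. If $\lambda\ge\lT$, then $u=\kappa/\lambda$. In particular, $R(\kr^*;\lambda)=0$ for $\lambda\ge\ls$.
\end{fact}

\subsection{Optimality Conditions}
We use the standard subgradient conditions in the following form.
\begin{fact}\label{fact:kkt}
A pair $(w,b)$ is optimal if and only if there is $\beta(x,y)\in[0,1]$, equal to $0$ when $yu(x)<1$ and to $1$ when $yu(x)>1$, such that $g(x)\defeq\E{(1-\beta)Y|X=x}$ satisfies
\begin{equation}\label{eq:kkt}
\E{g}=0,\qquad \lambda w=\E{gf}.
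\end{equation}
\end{fact}
In terms of $g$, the restrictions on $\beta$ read
\begin{equation}\label{eq:g}
g=\begin{cases}(\eta+1)/2,&u<-1,\\ \eta,&|u|<1,\\ (\eta-1)/2,&u>1,\end{cases}
\end{equation}
where at $u=\pm1$ any value between the two adjacent expressions is allowed. We call $g$ \emph{interior} if it lies strictly between them at some $x$ with $|u(x)|=1$. We also write $\delta\defeq\eta-g$, so that $\E{\delta}=\E{Y}$ and $\delta u\ge0$. For a projection kernel, the second condition of \eqref{eq:kkt} is $\lambda(u-\E u)=\Pi(g;\cG)$.

Two consequences are recorded below and proved in Appendix~\ref{app:bias}.
\begin{property}\label{propty:bias}
(i) If $\beta$ is as in Fact~\ref{fact:kkt}, then every optimal score $u'$ satisfies $(1-Yu')^+=(1-\beta)(1-Yu')$ almost surely. In particular, the minimizer is unique if $g$ is interior.
(ii) For balanced labels, $b<0$ implies $\max_xu(x)\ge1$, and $b>0$ implies $\min_xu(x)\le-1$. Hence $|b|\le(M\|w\|-1)^+$.
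\end{property}

\section{Kernel SVM Below the Threshold}
In this section the kernel is arbitrary, the labels are balanced, and $0<\lambda<\lT$. We begin with an elementary sharpening of the loss bound in Fact~\ref{fact:xz}, whose gap is in fact quadratic in $\lT-\lambda$. Appendix~\ref{app:loss} contains the proof.
\begin{proposition}\label{prop:loss}
We have $L^*\le\hat L+(\lT-\lambda)^2/(2\lambda M^2)$. Equality is attained for all possible values of $\lambda$, $M$ and $\|\mu\|$.
\end{proposition}

The next result, proved in Appendix~\ref{app:kdm}, shows how much of the agreement between SVM and KDM remains.
\begin{theorem}\label{thm:kdm}
For every kernel and all $0<\lambda<\lT$, we have
\begin{equation}\label{eq:unif}
\max_x|\lambda u(x)-\kappa(x)|\le\sqrt{2(\lT^2+\lambda^2)}-2\lambda\le\sqrt2\,(\lT-\lambda).
\end{equation}
If $\lambda\ge\frac23\lT$, then SVM and KDM make the same decision at every $x$ with
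\begin{equation}\label{eq:band}
|\kappa(x)|>\lT-\lambda.
\end{equation}
The width $\lT-\lambda$ cannot be reduced at any ratio $\lambda/\lT\in[\frac23,1)$, and $\frac23$ cannot be replaced by a smaller constant.
\end{theorem}

By \eqref{eq:unif}, the rescaled score $\frac12(1+y\lambda u(x))$ approximates the KDM uniformly, with an error that vanishes at the threshold.
\begin{remark}
For SVM without a bias, the bound of \cite{wang} gives agreement whenever $|\kappa(x)|>\lT(\lT-\lambda)/(\lT+\lambda)$. By Theorem~\ref{thm:kdm}, this narrower band is no longer valid when a bias is fitted.
\end{remark}

\section{Maximal Correlation Kernel Analysis}
\subsection{Structure of the Decision Rule}
On $\kr^*$, the score is an affine function of $\eta$. The following property holds for all label distributions and is proved in Appendix~\ref{app:form}.
\begin{property}\label{propty:form}
The score on $\kr^*$ is either constant or strictly increasing in $\eta$, and it is not constant for balanced labels. In the increasing case, after exchanging the two labels if necessary, write
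\begin{equation}\label{eq:form}
u=\frac{\eta-t}{s},\quad s>0,\quad t\ge0,\qquad \ell\defeq s-t,\qquad r\defeq s+t=2t+\ell.
\end{equation}
Then $\ell\ge\gamma$, and \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:mom}
\E g=0,\qquad \E{g\eta}=\frac\lambda s\Var(\eta).
\end{equation}
\end{property}
The margins $u=-1$ and $u=1$ are located at $\eta=-\ell$ and $\eta=r$. SVM compares $\eta$ with $t$, while MAP compares it with $0$. Therefore
\[
R(\kr^*;\lambda)\le\E{\psi},\qquad \psi\defeq\eta\cdot\mathbf 1_{\{0<\eta\le t\}}.
\]

\subsection{Prediction Error for Balanced Labels}
With the convention $\max\emptyset=0$, let us define
\begin{equation}\label{eq:Phi}
\Phi(\lambda,\ls,\gamma)\defeq\max\left\{\frac{t\ell}{t+\ell}\colon\ t,\ell\ge\gamma,\ \ t+\ell\ge\lambda,\ \ 2t+\ell\le\ls\right\}.
\end{equation}
This function is homogeneous of degree one and nonincreasing in $\gamma$. Our main result is as follows.

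\begin{theorem}\label{thm:main}
For balanced labels and every $\lambda>0$, we have
\begin{equation}\label{eq:main}
R(\kr^*;\lambda)\le\Phi(\lambda,\ls,\gamma).
\end{equation}
Conversely, let $\lb,\gb>0$ satisfy $\gb+\max\{\lb,2\gb\}<1$. Then the supremum of $R(\kr^*;\lb\ls)/\ls$ over balanced distributions with $\gamma\ge\gb\ls$ equals $\Phi(\lb,1,\gb)$, which is positive.
\end{theorem}
\begin{IEEEproof}
We use the notation \eqref{eq:form}. We may assume $\E\psi>0$, so that $t\ge\gamma$. Then $b=\E u=-t/s<0$, and Property~\ref{propty:bias}(ii) gives $r\le\ls$. Since $\E\delta=0$, we have $\E{\delta\eta}=s\,\E{\delta u}\ge0$. Hence $\E{g\eta}\le\Var(\eta)$, and \eqref{eq:mom} gives $s\ge\lambda$. Let
\[
\ell'\defeq\max\left\{\ell,\frac{\ls-r}2\right\},\qquad c\defeq\frac{r+\ell'}{1+r}.
\]
The pair $(t,\ell')$ satisfies the constraints in \eqref{eq:Phi}, and in particular $\ell'\le1$. We claim that, at every $x$,
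\begin{equation}\label{eq:point}
\eta+\ell'-2c\,\delta\ge\frac{t+\ell'}{t}\,\psi.
\end{equation}
There are three cases.
\begin{itemize}
\item If $-\ell\le\eta<r$, then $\delta\le0$ and $\eta+\ell'\ge0$. For $0<\eta\le t$ we also have $\eta+\ell'\ge\eta(t+\ell')/t$.
\item If $\eta\ge r$, then $\psi=0$ and $2\delta\le1+\eta$. Since $(\eta+\ell')/(1+\eta)$ is nondecreasing in $\eta$, we have $\eta+\ell'\ge c(1+\eta)$.
\item If $\eta=-y<-\ell$, then $\psi=0$ and $2\delta=-(1+y)$. The claim follows from
\[
\frac{y-\ell'}{1+y}\le\frac{\ls-\ell'}{1+\ls}\le\frac{r+\ell'}{1+r},
\]
where we have used $y\le\ls$, $\ls-\ell'\le r+\ell'$ and $r\le\ls$.
\end{itemize}
Taking expectations in \eqref{eq:point}, with $\E\eta=\E\delta=0$, gives $\E\psi\le t\ell'/(t+\ell')$. This proves \eqref{eq:main}.

For the converse, take any $t,\ell>0$ with $2t+\ell=1$ and $s\defeq t+\ell\ge\lb$. Given $t_0\in(0,t)$, a small $\eps>0$ and $\theta\in(0,1]$, let
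\begin{equation}\label{eq:three}
\cX=\{-\ell,t_0,1\},\qquad P_X(1)=\eps,\qquad P_X(t_0)=\frac{\ell-\eps(1+\ell)}{t_0+\ell},\qquad \eta(x)=\theta x.
\end{equation}
The labels are balanced and $\ls=\theta$. We show that $u(x)=(x-t)/s$ is the unique optimal score at $\lambda=\lb\theta$. Note that $u(-\ell)=-1<u(t_0)<0$ and $u(1)=1$. Set
\[
\delta(-\ell)=-\frac m{P_X(-\ell)},\qquad\delta(t_0)=0,\qquad\delta(1)=\frac m\eps,\qquad m\defeq\frac{\theta(1-\lb/s)\E{X^2}}{2s}.
\]
Then $\E\delta=0$ and $\E{\delta\eta}=2s\theta m=(1-\lb/s)\E{\eta^2}$. These are the conditions \eqref{eq:mom} for a score of slope $1/(\theta s)$ in $\eta$.

If $s>\lb$, then for all small $\theta$ the function $g=\eta-\delta$ satisfies \eqref{eq:g} and is interior, so $u$ is the unique optimum. If $s=\lb$, then $\beta=0$ works for every $\theta\in(0,1]$. In this case Property~\ref{propty:bias}(i) requires $Yu'\le1$ of every optimal score $u'$, which rules out shifting $u$ in either direction. In both cases,
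\[
\frac{R(\kr^*;\lambda)}\theta=t_0P_X(t_0)\to\frac{t\ell}{t+\ell}\qquad\text{as }t_0\to t,\ \eps\to0.
\]

Since $t\ell/(t+\ell)$ increases with $\ell$, the value $\Phi(\lb,1,\gb)$ is the maximum over $\ell=1-2t$ and $\gb\le t\le\min\{1-\lb,(1-\gb)/2\}$. This interval has positive length. We can therefore approach the maximum with $\gb<t_0<t$, and then \eqref{eq:three} has $\gamma\ge\gb\ls$.
\end{IEEEproof}

The smallest value of $2t+\ell$ under the other constraints in \eqref{eq:Phi} is $\gamma+\max\{\lambda,2\gamma\}$. We thus obtain the following extension of Fact~\ref{fact:xz}.
\begin{corollary}\label{cor:map}
For balanced labels, SVM on $\kr^*$ has minimum prediction error whenever $\lambda>\ls-\gamma$. If $\gamma>\ls/3$, it has minimum prediction error for every $\lambda>0$.
\end{corollary}

The second condition is a margin condition of the type studied in \cite{massart}, measured relative to $\ls$. It allows the labels to be arbitrarily noisy. By the converse in Theorem~\ref{thm:main}, minimum error can fail whenever $\lb<1-\gb$ and $\gb<1/3$.

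Without information on $\gamma$, the bound takes the following form, derived in Appendix~\ref{app:phi}.
\begin{corollary}\label{cor:phi}
For every $\lb>0$, the supremum of $R(\kr^*;\lb\ls)/\ls$ over balanced distributions equals
\[
\varphi(\lb)\defeq\begin{cases}3-2\sqrt2,&0<\lb\le1/\sqrt2,\\ 3-2\lb-1/\lb,&1/\sqrt2\le\lb\le1,\\ 0,&\lb\ge1.\end{cases}
\]
Moreover, for each fixed $\lambda\ge1/\sqrt2$, the supremum of $R(\kr^*;\lambda)$ over balanced distributions equals $\varphi(\lambda)$.
\end{corollary}

The worst excess error over all balanced distributions and all $\lambda$ is therefore $3-2\sqrt2\approx0.172$. On the distributions \eqref{eq:three}, SVM predicts $-1$ outside an event of probability $\eps$. Its error is then close to $1/2$, although the KDM equals the true posterior.

\subsection{Weak Regularization and Unbalanced Labels}
For small $\lb$, the extremal distributions above have small $\ls$. A different bound describes the absolute error at small $\lambda$, and it also covers unbalanced labels. Appendix~\ref{app:weak} gives the proof.
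\begin{theorem}\label{thm:weak}
Let $a=12$ for the class of balanced distributions, and let $a=(3+\sqrt2)^2/2$ for the class of all distributions. In each class, for every $\lambda>0$ and every optimal bias, we have
\begin{equation}\label{eq:weak}
R(\kr^*;\lambda)\le\frac1a+\frac{a^2}{108}\,\lambda\Var(\eta).
\end{equation}
Neither constant can be decreased with the other held fixed. In addition, the supremum of $R(\kr^*;\lambda)$ over the class tends to $1/a$ as $\lambda\to0$.
\end{theorem}

For balanced labels, \eqref{eq:weak} reads $R(\kr^*;\lambda)\le\frac1{12}+\frac43\lambda\varrho^2$. For arbitrary labels, $1/a\approx0.103$. Theorem~\ref{thm:main} itself cannot hold for unbalanced labels, since SVM then predicts the majority label for all large $\lambda$ \cite{cm}.

\section{Other Kernels of Maximum H-score}
For balanced labels, $\mathscr H(\cG)$ is maximal exactly when $f^*\in\cG$. All these subspaces have $\kappa=\eta$, and by Fact~\ref{fact:kkt} with $\beta=0$ they all give $u=\eta/\lambda$ when $\lambda\ge\ls$. The next result, proved in Appendix~\ref{app:h}, separates them below the threshold.
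\begin{theorem}\label{thm:h}
Let $P_{X,Y}$ range over balanced distributions, and let $\cG$ range over zero-mean subspaces containing $f^*$. Then
\begin{align}
\sup_{P_{X,Y}}\ \sup_{\cG}\ \frac{R(\kr_\cG;\lb\ls)}\ls&=\frac14&&\text{for }0<\lb<1,\label{eq:quarter}\\
\sup_{P_{X,Y}}\ \inf_{\cG}\ \frac{R(\kr_\cG;\lb\ls)}\ls&=\varphi(\lb)&&\text{for }1/\sqrt2\le\lb<1.\label{eq:minimax}
\end{align}
The supremum in \eqref{eq:quarter} is approached by two-dimensional subspaces.
\end{theorem}

The upper bound in \eqref{eq:quarter} is the one given by calibration, and \eqref{eq:quarter} shows that a maximal H-score guarantees nothing better. Adding one feature uncorrelated with $Y$ can make the worst case jump from $0$ to $1/4$ at the threshold, whereas $\varphi$ is continuous. By \eqref{eq:minimax}, for $\lb\ge1/\sqrt2$ no choice of $\cG$ has a better worst case than $\kr^*$, even if it depends on $P_{X,Y}$ and $\lambda$.

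\section{Conclusion}
We have extended the analysis of SVM on the maximal correlation kernel to every $\lambda>0$, with an error bound that is sharp at each ratio $\lambda/\ls$. As a function of $\lambda$ alone, the worst case for balanced labels is determined for $\lambda\ge1/\sqrt2$ and for $\lambda\to0$. We have not determined it in between, nor the exact band in Theorem~\ref{thm:kdm} for $\lambda<\frac23\lT$.

\appendix
\subsection{Proof of Property~\ref{propty:bias}}\label{app:bias}
(i) The loss of any $(w',b')$ is at least $\E{(1-\beta)(1-Yu')}+\frac\lambda2\|w'\|^2$. By \eqref{eq:kkt}, this expression does not depend on $b'$ and is minimized only at $w'=w$, where it equals $L^*$. An optimal $u'$ thus has $w'=w$ and satisfies the stated identity. If $g$ is interior, then $0<\beta(x,y)<1$ for a pair of positive probability. This forces $yu'(x)=1$ and determines $b'$.

(ii) Suppose $b<0$ and $\max_xu(x)<1$. Increasing $b$ by a small $\eps$ lowers the contribution of $Y=1$ to the loss by exactly $\eps/2$, and raises that of $Y=-1$ by at most $\eps/2$. Then $b+\eps$ is optimal and closer to zero, a contradiction. The case $b>0$ is symmetric, and the last claim follows from $|u-b|\le M\|w\|$.\done

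\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
The pair $w=\mu/\lT$, $b=0$ has $|u|\le1$, so its loss is
\[
1-\frac{\|\mu\|^2}{\lT}+\frac{\lambda\|\mu\|^2}{2\lT^2}=\hat L+\frac{(\lT-\lambda)^2}{2\lambda M^2}.
\]
For equality, let $X$ be uniform on $\{-1,1\}$, with $f=MX$ and $\eta=\varrho X$, where $\varrho=\|\mu\|/M\in(0,1]$. The pair above gives $u=X$. Since $\lambda<\lT=M^2\varrho$, the function $g=\lambda X/M^2$ satisfies \eqref{eq:kkt} and \eqref{eq:g}.\done

\subsection{Proof of Theorem~\ref{thm:kdm}}\label{app:kdm}
Let $v\defeq\lambda w$, $B\defeq-\lambda b$ and $m\defeq\E\beta$, so that $\lambda u=\ip vf-B$. If $m=0$, then $v=\mu$, and $|\kappa-\lambda u|=|B|\le\lT-\lambda$ by Property~\ref{propty:bias}(ii). This implies both the first inequality of \eqref{eq:unif} and the agreement under \eqref{eq:band}.

Now let $m>0$. Since $\E{\beta Y}=0$, each label carries half of $m$. Let $z_+$ and $z_-$ be the $\beta$-weighted averages of $f$ over the two labels, and let $j\defeq(z_+-z_-)/2$. These three vectors have norm at most $M$. From \eqref{eq:kkt}, and since $\beta>0$ only where $Yu\ge1$, we obtain
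\[
\mu=v+mj,\qquad \ip v{z_+}\ge B+\lambda,\qquad \ip v{z_-}\le B-\lambda,\qquad \ip vj\ge\lambda.
\]
In particular $M\|v\|\ge\lambda$, so Property~\ref{propty:bias}(ii) gives $M\|v\|\ge\lambda+|B|$. With $D\defeq mM\|j\|\le mM^2$, we have
\[
\lT^2=M^2\|v\|^2+2mM^2\ip vj+D^2\ge(\lambda+|B|)^2+(\lambda+D)^2-\lambda^2.
\]
Hence $|B|\le\lT-\lambda$ and $(2\lambda+|B|+D)^2\le2(\lT^2+\lambda^2)$. As $|\kappa-\lambda u|\le|B|+D$, the first inequality of \eqref{eq:unif} follows. The second holds because the middle expression is convex in $\lambda$, with equality at $\lambda=0$ and $\lambda=\lT$.

\emph{Agreement.} Let $\lambda\ge\frac23\lT$, so that $B\le\lambda/2$. Suppose $u(x)\le0$, i.e., $z\defeq f(x)$ has $\ip vz\le B$. We construct $e$ with
\begin{equation}\label{eq:e}
\|e\|\le M,\qquad\ip v{e-z}\ge\lambda,\qquad\ip j{e-z}\ge0.
\end{equation}
If $\ip zj\ge\|j\|^2$, take the reflection $e=2\ip zj\,j/\|j\|^2-z$. Then $\|e\|=\|z\|$, $\ip j{e-z}=0$, and $\ip v{e-z}\ge2(\lambda-B)\ge\lambda$.

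If $\ip zj<\|j\|^2$, let $o\defeq(z_++z_-)/2$ and take $e=z_++(-\ip oj)^+j/\|j\|^2$. Then $\ip ve\ge B+\lambda$. Since $z_+=o+j$, we also have $\ip je\ge\|j\|^2>\ip jz$. Either $e=z_+$, or $e$ is the sum of $j$ and the component of $o$ orthogonal to $j$. In the latter case, $\|e\|^2\le\|j\|^2+\|o\|^2=\frac12(\|z_+\|^2+\|z_-\|^2)\le M^2$.

From \eqref{eq:e}, $\kappa(x)=\ip\mu z\le\ip\mu e-\lambda\le\lT-\lambda$. By symmetry, $u(x)\ge0$ implies $\kappa(x)\ge-(\lT-\lambda)$. Thus \eqref{eq:band} implies $u(x)\kappa(x)>0$.

\emph{Sharpness of the width.} Use $\kr^*$ on \eqref{eq:three} with $s=\lb=\lambda/\lT$ and $t=1-\lb$. Then $u(t_0)<0$, while $\kappa(t_0)=\theta t_0$ is arbitrarily close to $\lT-\lambda$.

\emph{Sharpness of $\frac23$.} Let $C,S>0$ satisfy $C^2+S^2=1$ and $\frac12<C^2<\frac23$. In $\mathbb R^2$, put $z_\pm=(\pm C,S)$ and $j=(C,0)$. Since $C^2-S^2<S^2<1$, the shorter open arc of the unit circle from $(C,-S)$ to $z_+$ contains a point $z$ with $\ip{z_+}z=S^2$. It satisfies $\ip jz>\ip j{z_+}$. For small $\zeta>0$, we therefore have
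\begin{equation}\label{eq:viol}
\ip{z_++\zeta j}z+C^2>\|z_++\zeta j\|,
\end{equation}
because the two sides are $1+\zeta\ip jz$ and $1+\zeta\ip j{z_+}+O(\zeta^2)$. Shrink $z$ slightly toward the origin, keeping \eqref{eq:viol}.

For small $\theta>0$, give probability $\theta\zeta$ to each of the feature--label pairs $(z_+,1)$, $(z_-,-1)$, $(z,1)$ and $(z,-1)$. Split the remaining probability equally between $(q_+,1)$ and $(q_-,-1)$, where $q_\pm=O(\theta)$ are determined by $\E f=0$ and $\mu=\theta(z_++\zeta j)$. Then $M=1$. Let $\lambda=\theta C^2$, $w=z_+/C^2$ and $b=-S^2/C^2$. The score is $\pm1$ at $z_\pm$, and lies in $(-1,0)$ at $z$ and $q_\pm$. Taking $\beta=\frac12$ on the first two pairs and $\beta=0$ elsewhere verifies \eqref{eq:kkt}, with $g$ interior. By \eqref{eq:viol}, at $z$ we have $\kappa>\lT-\lambda$ although $u<0$. Finally, $\lambda/\lT=C^2/\|z_++\zeta j\|$ can be arbitrarily close to $\frac23$.\done

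\subsection{Proof of Property~\ref{propty:form}}\label{app:form}
Let $p\defeq\min_yP_Y(y)$ and $d\defeq\E{u|Y=1}-\E{u|Y=-1}$. By Jensen's inequality, $\E{(1-Yu)^+}\ge p(2-d)$. The constant score equal to a majority label has loss $2p$, so an optimal score has $d\ge0$. Since $\operatorname{Cov}(\eta,Y)=\Var(\eta)>0$, the slope of $u$ in $\eta$ has the sign of $d$. For balanced labels, constant scores have loss at least $1$, while $\eps\eta$ has smaller loss for small $\eps>0$.

Substituting $f=f^*$ and $w=\sqrt{\Var(\eta)}/s$ into \eqref{eq:kkt} gives \eqref{eq:mom}. Consequently $\E{g\cdot(r-\eta)}<0$. By \eqref{eq:g}, we have $g\le0$ when $\eta>r$, and $g\ge0$ when $0\le\eta<r$ or $\eta<-\ell$. Thus $g\cdot(r-\eta)$ can be negative only when $-\ell\le\eta<0$. Such a value of $\eta$ must occur, and so $\ell\ge\gamma$.\done

\subsection{Proof of Corollary~\ref{cor:phi}}\label{app:phi}
For $\lb\ge1$, use Corollary~\ref{cor:map}. Let $\lb<1$. A maximizer in \eqref{eq:Phi} has $2t+\ell=\ls$. With $y\defeq(t+\ell)/\ls\in[\lb,1)$, its value is $\ls(3-2y-1/y)$. This is concave in $y$ with its peak at $1/\sqrt2$, so it is at most $\ls\varphi(\lb)$. The family \eqref{eq:three} with $s=\max\{\lb,1/\sqrt2\}$, $t=1-s$ and $\ell=2s-1$ approaches this bound.

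For fixed $\lambda$, we have $\ls\varphi(\lambda/\ls)\le\varphi(\lambda)$, since $\ls\le1$ and $\varphi$ is nonincreasing. If $1/\sqrt2\le\lambda<1$, the same family with $s=\lb=\lambda$ and $\theta=1$ approaches $\varphi(\lambda)$.\done

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
\emph{Constant scores.} If $u$ is constant, the labels are unbalanced and $u$ is the majority label, say $u=-1$. Then $\eta\le g\le(1+\eta)/2$ and $\E g=\E{g\eta}=0$. Let $h(z)\defeq a/2+a^2z/16$, which is at least $-2$ on $[-1,1]$ since $a<10$. We claim that $1+gh(\eta)\ge a\eta^+$, and it suffices to check the two extreme values of $g$. For $g=\eta$, the left side is $(1+a\eta/4)^2\ge a\eta^+$. For $g=(1+\eta)/2$, it is at least this square when $\eta\ge0$, and is nonnegative when $\eta<0$. Taking expectations gives $R(\kr^*;\lambda)=\E{\eta^+}\le1/a$.

\emph{The majorant.} Otherwise we use \eqref{eq:form}, and we may assume $t>0$. For $z>0$, let
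\[
m_\sigma(z)\defeq\min_{0<y\le z}\left(\frac1y+\sigma y\right).
\]
The minimum is attained at $y=z$ if $\sigma\le z^{-2}$, and at $y=\sigma^{-1/2}$ otherwise. As a function of $\sigma$, it is an increasing bijection of $\mathbb R$. Let $\sigma_0$ solve $m_{\sigma_0}(t)+m_{\sigma_0}(\ell)=a$, and define
\[
\sigma\defeq\max\left\{\sigma_0,-\frac1{2s\ell}\right\},\qquad c\defeq m_\sigma(\ell),\qquad h(z)\defeq c+\sigma z.
\]
We will find $\omega\in[0,1]$, with $\omega=0$ for the class of all distributions, such that
\[
F\defeq1+gh(\eta)+\omega\delta\ge a\psi\quad\text{at every }x,\qquad\text{and}\qquad \frac\sigma s\le\frac{a^3}{108}.
\]
This proves \eqref{eq:weak}, because $\omega\,\E\delta=0$ and \eqref{eq:mom} give $\E F=1+\sigma\lambda\Var(\eta)/s$.

By \eqref{eq:g}, the value of $F$ at $\eta=z$ is given by
\begin{align*}
F_-(z)&=1-\tfrac\omega2(1-z)+\tfrac12(1+z)h(z)&&\text{on }[-1,-\ell],\\
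F_0(z)&=1+zh(z)&&\text{on }[-\ell,r],\\
F_+(z)&=1+\tfrac\omega2(1+z)-\tfrac12(1-z)h(z)&&\text{on }[r,1],
\end{align*}
with a convex combination at the shared endpoints. For $0<y\le\ell$, we have $F_0(-y)=y(1/y+\sigma y-c)\ge0$. For $0<z\le t$, we have $F_0(z)=z(1/z+\sigma z+c)\ge az$. Also $F_0\ge1$ on $[0,r]$, because $h\ge0$ there. This last fact is clear for $\sigma>0$, while for $\sigma\le0$ we have $h(-\ell)=1/\ell$ and $h(r)=1/\ell+2s\sigma\ge0$.

It remains to show $F_\pm\ge0$ and to bound $\sigma/s$. If $\sigma>\sigma_0$, then $\sigma<0$ and $h(r)=0$, so $\omega=0$ works. Let $\sigma=\sigma_0$ from now on. We replace $t$ and $\ell$ by the points attaining $m_\sigma(t)$ and $m_\sigma(\ell)$, and update $s=t+\ell$ and $r=2t+\ell$, keeping $h$ fixed. None of the four numbers increases, so it suffices to prove the remaining claims for the new values. We now have
\begin{equation}\label{eq:rel}
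a=\frac1t+\frac1\ell+\sigma s,\qquad c=\frac1\ell+\sigma\ell,\qquad\sigma\le\min\{t^{-2},\ell^{-2}\}.
\end{equation}
In particular, $\sigma/s\le a/s^2-4/s^3\le a^3/108$. When $\sigma>0$, we also have $c\ge2\sqrt\sigma$ and $a\ge4\sqrt\sigma$.

\emph{A condition for $F_+\ge0$.} Since $F_+(1)>0$, only $r<1$ matters. On $[r,1)$ we need $h(z)\le J(z)\defeq K/(1-z)-\omega$, where $K\defeq2+2\omega\le4$. It suffices that $h(r)\le J(r)$. Indeed, this and the arithmetic--geometric mean inequality give
\[
2s\sigma=h(r)-\frac1\ell\le\frac K{1-r}-\frac K{8s}\le\frac{2sK}{(1-r)^2}=2sJ'(r),
\]
and $J$ is convex. By \eqref{eq:rel}, $h(r)=2a-2/t-1/\ell$. Using the identity $\frac1t+\frac1{2\ell}=\frac9{2r}+\frac{(t-\ell)^2}{t\ell r}$, the condition $h(r)\le J(r)$ becomes
\begin{equation}\label{eq:right}
a\le\frac{(t-\ell)^2}{t\ell r}+\frac9{2r}+\frac{1+\omega}{1-r}-\frac\omega2.
\end{equation}

\emph{A condition for $F_-\ge0$.} If $\sigma\le0$, then $h>0$ on $[-1,-\ell]$, and $F_-\ge1-\omega\ge0$. If $\sigma>0$, we write $2F_-(y-1)=2(1-\omega)-(\sigma-c-\omega)y+\sigma y^2$ with $y\ge0$. It then suffices that
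\begin{equation}\label{eq:left}
\sigma-c-\omega\le\sqrt{8\sigma(1-\omega)}.
\end{equation}

\emph{Arbitrary labels.} Take $\omega=0$. The Cauchy--Schwarz inequality gives $\frac9{2r}+\frac1{1-r}\ge(3/\sqrt2+1)^2=a$, which proves \eqref{eq:right}. For $\sigma>0$, \eqref{eq:left} follows from $c>0$ and $\sigma\le a^2/16<8$.

\emph{Balanced labels.} Here $a=12$. With $\omega=1-\xi$, condition \eqref{eq:right} is equivalent to
\begin{equation}\label{eq:right2}
\frac{\xi(1+r)}{2(1-r)}\le\frac{(t-\ell)^2}{t\ell r}+\frac{(5r-3)^2}{2r(1-r)}.
\end{equation}
Let $n\defeq\sigma-c-1$. If $\sigma\le0$ or $n\le0$, then $\xi=0$ works. Otherwise take $\xi=n^2/(5\sigma)$. From $0<n\le\sigma-2\sqrt\sigma-1$ and $\sigma\le9$, we get $\sigma>5$ and $n/\sqrt\sigma\le2/3$. Hence $\xi\le4/45<1/10$. Condition \eqref{eq:left} holds because
\[
n+\xi\le\tfrac65n\le\sqrt{8/5}\;n=\sqrt{8\sigma\xi}.
\]
If $r\ge2/3$, then \eqref{eq:right2} holds, since $(5r-3)^2/(r(1+r))$ is increasing on $[2/3,1)$ and equals $1/10$ at $2/3$. If $r<2/3$, then \eqref{eq:rel} gives
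\[
18>12+9r=\frac1t+(\sigma+18)t+\frac1\ell+(\sigma+9)\ell\ge2\sqrt{\sigma+18}+2\sqrt{\sigma+9},
\]
so $\sigma<7$. Using \eqref{eq:rel} again, we obtain
\[
0<n<6-c=\frac{\ell-t}2\left(\frac1{t\ell}-\sigma\right)\le\frac{|t-\ell|}{2t\ell}.
\]
Since $1/t+1/\ell\le12$, we have $1/(t\ell)\le36$. With $\sigma>5$, this gives $\xi\le\frac9{25}(t-\ell)^2/(t\ell)$. The left side of \eqref{eq:right2} is at most $\frac52\xi$, and hence at most the first term on the right. This completes the proof of \eqref{eq:weak}.

\emph{Sharpness.} Let $\tau=1/5$ for the balanced class, and $\tau=1/(3+\sqrt2)$ for the class of all distributions. Given $\eps>0$ and $t_0\in(0,\tau)$, let $\eta$ take the values $-\tau$, $t_0$ and $3\tau$ with respective weights
\[
\frac{1+\eps}{2\tau},\qquad\frac1{t_0},\qquad\frac{1+\eps}{1-3\tau}.
\]
For the balanced class, add the value $-1$ with weight $2+\eps$, which makes $\E\eta=0$. Normalize by the total weight $W$. In both cases, $W\to a$ as $\eps\to0$ and $t_0\to\tau$.

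Consider $u=(\eta-\tau)/(2\tau)$, for which $g=t_0$ at $\eta=t_0$ and $g=0$ at $\eta=-1$. Let $-A_1$ and $-A_2$ be the products of $g$ with the weights at $-\tau$ and $3\tau$. Then $g$ satisfies \eqref{eq:g} and is interior if $A_1,A_2\in(0,\frac{1+\eps}2)$. The conditions \eqref{eq:mom} become
\[
A_1+A_2=1,\qquad t_0+\tau A_1-3\tau A_2=\frac{W\lambda\Var(\eta)}{2\tau}.
\]
Their solution tends to $(\frac12,\frac12)$ as $t_0\to\tau$ and $\lambda\to0$. For $t_0$ close to $\tau$ and all small $\lambda$, the score $u$ is therefore the unique optimum, and $R(\kr^*;\lambda)=1/W$. With \eqref{eq:weak}, this proves the stated limit and the sharpness of $1/a$.

For the second constant, use \eqref{eq:three} with $t=\ell=1/3$, $\lb=2/3$ and $\theta=9/a\le1$. Then $\lambda=6/a$ and $\Var(\eta)\to9/a^2$, and both sides of \eqref{eq:weak} tend to $3/(2a)$.\done

\subsection{Proof of Theorem~\ref{thm:h}}\label{app:h}
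Adding the optimality inequalities at $\lambda$ and at $\ls>\lambda$ shows that $\|w\|$ is at least as large at $\lambda$. The expected hinge loss at $\lambda$ is therefore at most that of the score $\eta/\ls$, which is $1-\E{\eta^2}/\ls$. The calibration inequality \cite{zhang,bjm} states that the excess error of any score $u$ is at most $\E{(1-Yu)^+}-(1-\E{|\eta|})$. Hence
\[
R(\kr_\cG;\lambda)\le\E{|\eta|-\eta^2/\ls}\le\ls/4.
\]

For the lower bound in \eqref{eq:quarter}, choose $p,q$ close to $\frac12$ with $\lb q<p<q<\frac12$. Then $Q\defeq4(q-p)(p-\lb q)/\lb$ is small and positive. On four points, define
\[
P_X=\tfrac12(Q,\,1-Q,\,1-Q,\,Q),\qquad\eta=\theta(1,\,p,\,-p,\,-1),\qquad u=\left(1,\,q-\tfrac12,\,-q-\tfrac12,\,-1\right).
\]
Let $\cG=\spn\{\eta,u-\E u\}$, $\lambda=\lb\theta$ and $\delta=\delta_0(1,0,0,-1)$, where
\[
\delta_0\defeq\theta\left(1-\lb+\frac{1-Q}Q\,p(p-\lb q)\right).
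\]
The function $e\defeq\eta-\delta-\lambda(u-\E u)$ has zero mean. Using $\Var(u)=Q+(1-Q)(q^2+Q/4)$, we find
\begin{align*}
\E{e\eta}&=\theta^2\left[Q(1-\lb)+(1-Q)p(p-\lb q)\right]-\theta Q\delta_0=0,\\
\E{eu}&=\theta(1-Q)\left[(q-p)(p-\lb q)-\lb Q/4\right]=0.
\end{align*}
Thus $g=\eta-\delta$ satisfies \eqref{eq:kkt}. For small $\theta$ we have $0<\delta_0<\frac12$, so $g$ satisfies \eqref{eq:g} and is interior. The score $u$ is then the unique optimum, and $R(\kr_\cG;\lambda)/\ls=p(1-Q)/2$. This tends to $\frac14$ as $p,q\to\frac12$.

The upper bound in \eqref{eq:minimax} follows from Corollary~\ref{cor:phi} with $\cG=\spn\{f^*\}$. For the lower bound, use \eqref{eq:three} with $s=\lb$. There $\beta=0$ and $\lambda(u-\E u)=\eta=g$, so \eqref{eq:kkt} holds for every $\cG$ containing $f^*$. The uniqueness argument in the proof of Theorem~\ref{thm:main} applies unchanged. All these kernels therefore give the same score, for which $R(\kr_\cG;\lambda)/\ls$ tends to $\varphi(\lb)$.\done

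\end{document}
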